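# SHIELDABILITY, LOCAL INDEPENDENCE, AND CAUSAL GRAPHS IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Spohn's theory of shieldability, the absence of direct causal influence, is confined to discrete time and strictly indeterministic measures. I extend the concept to finite families of processes in real time, by requiring the discrete condition on fine time grids up to a vanishing error in total variation. Mutually shieldable parts of a system are then always stochastically independent. The main result concerns processes on a bounded interval that start independently and whose joint law has a density, possibly with zeros, relative to independent processes with right-continuous, quasi-left-continuous filtrations. For every such system, shieldability coincides with local independence, the law is a total variation limit of discrete Bayesian networks with the same graph, and the global Markov properties hold, even with feedback. No differential equation, intensity, or Markov assumption is needed.

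## 1. INTRODUCTION

When does one part of a stochastic system act directly on another? For discrete time, Spohn (1980) answered in terms of conditional independence alone. A set $J$ of factors is *shieldable* from a set $K$ if, at each time, the present of $J$ is independent of the past and present of $K$, given everything else that has happened so far. Two theorems support this answer. Shieldability is conjunctive, so that statements about sets reduce to statements about their members. And a system splits into mutually shieldable parts exactly where it splits into independent parts. Both theorems assume that the measure imposes no necessary connections between factors. Spohn observed that this assumption and the definition itself break down in continuous time, and he left the problem open.

The discrete theory has since been developed in the form of Bayesian networks and Granger causality graphs (Lauritzen et al. 1990; Eichler 2012). Continuous time has mostly been treated with a different concept, *local independence*, which asks whether the drift or intensity of one process depends on the history of another (Schweder 1970; Aalen 1987; Florens and Fougère 1996; Commenges and Gégout-Petit 2009). There the central question is whether the global independencies of a system can be read off the graph of its local dependencies. Didelez (2008) proved this for point processes, Mogensen, Malinsky and Hansen (2018) for a class of diffusions, and Mogensen and Hansen (2022) for Ornstein–Uhlenbeck processes with correlated noise. For stochastic differential equations, Boeken and Mooij (2026) and Kempf, Kilbertus and Manten (2026) obtain Markov properties based on the weaker criterion of σ-separation; the former also obtain d-separation under an additional assumption. These results all concern particular classes of models.

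My aim is a theorem that needs no model of the dynamics. I show that, whenever a density of the kind described in the abstract exists, the continuous theory is the limit of the discrete one in so strong a sense that the discrete Markov properties carry over.

Section 2 sets up the framework and recalls a standard tool. Section 3 develops the explication. Section 4 states the results, of which Theorem 4 and its Corollary are the main ones. All proofs are in Section 5. The paper treats finitely many processes, and the main results exclude singular couplings such as correlated Brownian noise. I return to these limits at the end of Section 4.

## 2. PROCESSES, GRIDS, AND APPROXIMATIONS

Let $V$ be a finite set and $T\subseteq\mathbb R$. For each $a\in V$ let $\Omega^a$ be a set of paths with coordinates $X^a_t$, $t\in T$. Let $P$ be a probability measure on $\prod_a\Omega^a$, with the σ-algebra generated by the coordinates. Each $X^a_t$ is a factor in Spohn's sense. Its range is arbitrary and may be trivial at some times, so the blocks of any finite partition of a collection of factors can be regarded as processes.

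I assume throughout that the coordinates of a process over any interval or point generate a countably generated σ-algebra. This holds, for instance, for right-continuous paths in a Polish space. For $U\subseteq V$, $P_U$ is the law of the processes in $U$, and $\mathcal F^U_t$ is generated by their coordinates up to time $t$. Conditional independence is written $\cdot\perp\cdot\mid\cdot$, and I use its laws of decomposition, weak union and contraction freely.

A *grid* $\Gamma$ is a finite subset of $\mathbb R$. Its *cells* are its points and the complementary open intervals, numbered $1,\dots,m$ in temporal order. Grids are directed by inclusion, and all limits in $\Gamma$ are taken along this order.

Let $\xi^a_k$ be the segment of process $a$ in cell $k$, coded as a real random variable. The notations $\xi^U_k$, $\xi^U_{<k}$ and $\xi^U_{\le k}$ have the obvious meaning, and the superscript $V$ is omitted. The joint law $P_\Gamma$ of the segments describes finitely many factors in discrete time. It retains all of $P$; only the temporal order within cells is ignored.

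Write $\|\mu-\nu\|=\sup_F|\mu(F)-\nu(F)|$ and $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. The Hellinger distance $h$ is a metric, $h^2\le\|\mu-\nu\|\le\sqrt2\,h$, and $h^2$ is subadditive over products.

**DEFINITION 1.** An *approximation* of $P$ is a family of probability measures $P'_\Gamma$, one on the space of segments of each grid, such that $\|P_\Gamma-P'_\Gamma\|\to0$.

For disjoint $J,L\subseteq U$, let
$$p_k(J\mid L;U)$$
be the conditional law of $\xi^J_k$ given $\xi^L_k$ and $\xi^U_{<k}$. For families of kernels indexed by grids and cells, write $\kappa\approx\kappa'$ if
$$\sum_k h^2(\kappa_k,\kappa'_k)\to0\quad\text{in }P\text{-probability}.$$
This is an equivalence relation.

**THEOREM 1.**

(a) *If $p'$ denotes any versions of the conditional laws of an approximation of $P$, then $p(J\mid L;U)\approx p'(J\mid L;U)$.*

(b) *Let $J_1,\dots,J_r$ partition $V$. Let $P'_\Gamma$ generate the segments cell by cell, and within each cell block by block, from kernels $\kappa^i_k$. If $\kappa^i\approx p(J_i\mid J_1\cup\dots\cup J_{i-1};V)$ for all $i$, then $(P'_\Gamma)$ is an approximation of $P$.*

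This is a form of the criterion of Kabanov, Liptser and Shiryaev (1986) for convergence in variation. Its use here is that kernels taken from different approximations can be combined into a single one.

## 3. SHIELDABILITY IN CONTINUOUS TIME: EXPLICATION

Let $J,K\subseteq V$ be disjoint and put $U=V\setminus K$. On a grid, Spohn's condition reads
$$\xi^J_k\ \perp\ \xi^K_{\le k}\ \big|\ \xi^U_{<k},\ \xi^{U\setminus J}_k\qquad\text{for all }k.\tag{3.1}$$
There are three tempting ways of passing to continuous time, and each fails.

First, we might impose the condition instant by instant. But the present value of a continuous path is fixed by its past. Every process with continuous paths and a fixed starting point would then be shieldable from everything.

Second, we might demand (3.1) exactly on all fine grids. Suppose, however, that two independent Brownian motions both enter the drift of a third process. Given the segment of the third, their segments are in general dependent, however short the cell. We would find a direct influence where there is none.

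Third, we might look only at drifts. Two correlated Brownian motions have no drift, so each would be shieldable from the other, although they are dependent. The partition theorem would be lost.

The last two examples differ in the size of the violation of (3.1). In the second, the violations become negligible even when all cells are taken together. In the third they do not. This suggests the following definition.

**DEFINITION 2.** $J$ is *shieldable* from $K$, written $J\perp_sK$, iff $P$ has an approximation whose members satisfy (3.1). Shieldability *within* $W\subseteq V$ means shieldability relative to $P_W$.

Thus, on a fine grid, no test based on one observation of the whole history can appreciably distinguish $P$ from a measure satisfying (3.1). Limits over time partitions are familiar from partial likelihood (Slud 1992) and directed information (Weissman, Kim and Permuter 2013). Definition 2 needs neither likelihoods nor finite information.

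By Theorem 1, $J\perp_sK$ holds iff $p(J\mid V\setminus J;V)\approx\kappa$ for some kernels $\kappa$ with the same arguments, except that the segments of $K$ are omitted. Equivalently,
$$p(J\mid V\setminus J;V)\approx p(J\mid U\setminus J;U).\tag{3.2}$$
In particular, the coding of the segments is immaterial.

The same idea says what it is for a system to have a causal graph. A *graph* $G$ assigns to each $b\in V$ a set $\mathrm{pa}(b)$ of parents, which by convention contains $b$. Cycles are allowed. A *$G$-network* is a law for the segments under which, for every $k$, the $\xi^b_k$ ($b\in V$) are independent given $\xi_{<k}$, and the conditional law of $\xi^b_k$ depends only on $\xi^{\mathrm{pa}(b)}_{<k}$.

**DEFINITION 3.** $P$ *follows* $G$ iff it has an approximation by $G$-networks. $P$ is *composable* iff every $P_W$ follows the complete graph on $W$.

Composability, a term I adapt from Schweder (1970), says that simultaneous interaction is negligible.

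Spohn's *causal independence* $J\perp_cK$ needs no repair. It requires, for all real $t\le t'$, that the factors of $J$ from $t'$ on be independent of those of $K$ up to $t$, given any set of the remaining factors that includes all up to $t$ and none after $t'$.

Finally, I describe the systems covered by the main theorem.

**DEFINITION 4.** $P$ is *regular* iff $T=[0,1]$, the initial states $X^a_0$ are independent under $P$, and $P\ll Q$ for some product measure $Q=\bigotimes_aQ_a$ such that each $Q_a$-completed filtration $(\mathcal F^a_t)$ is right-continuous and quasi-left-continuous.

Quasi-left-continuity means that martingales do not jump at predictable times. It holds, for example, for Feller processes. It is a condition on each reference process separately. The only condition on the interaction after time $0$ is that a density exist.

Fix such a $Q$. A bounded $Q_b$-martingale $M$ of the filtration $(\mathcal F^b_t)$ is, under $P$ and in the joint filtration, the sum of a local martingale and a continuous process of finite variation starting at $0$ (see Section 5). The latter is its *compensator*.

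**DEFINITION 5.** For regular $P$ and $b\notin K$, $b$ is *locally independent* of $K$ iff the compensator of every such $M$ is adapted to $(\mathcal F^{V\setminus K}_t)$, up to $P$-null sets.

If $Q_b$ is Wiener measure, every $M$ is a stochastic integral with respect to $X^b$, and the condition says that the integrated drift of $X^b$ does not depend on $K$. If $Q_b$ is a Poisson law, it says the same of the integrated intensity. These are the customary definitions.

## 4. SHIELDABILITY IN CONTINUOUS TIME: PROPERTIES

I begin with what holds for an arbitrary time set, with simultaneous interaction allowed.

**THEOREM 2.**

(a) *If $J\perp_sK$, $J'\subseteq J$ and $K'\subseteq K$, then $J'\perp_sK'$.*

(b) *If $T$ is finite, $\perp_s$ is Spohn's relation.*

(c) *The blocks of a partition $J_1,\dots,J_r$ of $V$ are stochastically independent iff $J_i\perp_sV\setminus J_i$ for all $i$.*

(d) *Suppose $P$ and $\bigotimes_aP_a$ have the same null sets. Then $J\perp_sK$ and $J'\perp_sK$ imply $J\cup J'\perp_sK$, and $J\perp_sK$ and $J\perp_sL$ imply $J\perp_sK\cup L$.*

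So the partition theorem needs no indeterminism. Conjunctivity holds once there is indeterminism *between* processes, whatever necessary connections there are along each path.

To state the Markov properties, let $A,B,C\subseteq V$. Take the smallest set that contains $A\cup B\cup C$ and is closed under parents. Join two of its elements if both lie in $\mathrm{pa}(b)$ for some $b$ in this set. Say that $C$ *separates* $A$ from $B$ if every path from $A$ to $B$, including paths of length zero, meets $C$. This is the moral graph form of d-separation. Put $\mathrm{pa}(J)=\bigcup_{b\in J}\mathrm{pa}(b)$.

**THEOREM 3.** *Let $P$ be composable. Then:*

(a) *$J\perp_sK$ iff $b\perp_sK$ for all $b\in J$.*

(b) *$J\perp_cK$ implies $J\perp_sK$. Hence Theorem 2(c) also holds with $\perp_c$ in place of $\perp_s$.*

(c) *$P$ follows $G$ iff $b\perp_sV\setminus\mathrm{pa}(b)$ for every $b$.*

(d) *If $P$ follows $G$ and $C$ separates $A$ from $B$, then $\mathcal F^A_t\perp\mathcal F^B_t\mid\mathcal F^C_t$ for all $t$.*

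(e) *If $P$ follows $G$, $J\subseteq C$, $K\cap C=\emptyset$, and $C$ separates $K$ from $\mathrm{pa}(J)$, then $J\perp_sK$ within $C\cup K$.*

The criterion in (e) is Didelez's δ-separation. It bears on the relativity of causal claims to the chosen frame, which Spohn noted: it identifies absences of direct influence that survive when processes are left unobserved.

The hypotheses of Theorem 3 are statements about total variation, and one would not expect to be able to check them. The main theorem says that for regular measures they reduce to statements about compensators.

**THEOREM 4.** *Let $P$ be regular. Then:*

(a) *$P$ is composable.*

(b) *$b\perp_sK$ iff $b$ is locally independent of $K$.*

It follows that Definition 5 does not depend on the choice of $Q$. Since regularity passes to every $P_W$, Theorems 3 and 4 combine to give:

**COROLLARY.** *A regular $P$ is a total variation limit of $G$-networks iff each process is locally independent of the set of its non-parents in $G$. In that case d-separation in $G$ implies conditional independence of histories, and δ-separation implies local independence in the corresponding subsystem.*

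The processes need not be Markov processes or semimartingales, and they may be of different kinds. No continuity or moment condition is placed on their interaction. The density may also vanish, so the state of one process may make a transition of another impossible.

Spohn expected such determinism to require probabilities conditional on null events. For regular measures, Theorem 3 shows that the partition theorem and conjunctivity in the first argument do not require them. Conjunctivity in the second argument can fail, and the next theorem identifies the obstruction.

**THEOREM 5.** *Let $P$ be regular and $K,L\subseteq V$. Suppose that, for the $P$-completed σ-algebras,*
$$\mathcal F_t^{V\setminus K}\cap\mathcal F_t^{V\setminus L}=\mathcal F_t^{V\setminus(K\cup L)}\qquad\text{for all }t<1.\tag{4.1}$$
*Then $J\perp_sK$ and $J\perp_sL$ imply $J\perp_sK\cup L$. If (4.1) fails, one can adjoin a process, preserving regularity and the law of the given processes, that is shieldable from $K$ and from $L$ but not from $K\cup L$.*

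Condition (4.1) is the measurable separability of Florens, Mouchart and Rolin (1990), which is also used in Didelez's theory. If it holds for all $K$ and $L$, there is a smallest graph that $P$ follows. In it, $a\ne b$ is a parent of $b$ iff $b$ is not shieldable from $a$.

Let me end with the limits of these results. Absolute continuity cannot simply be dropped from Theorem 4. Two correlated Brownian motions have vanishing compensators, but by Theorem 2(c) they are not mutually shieldable. Nor is absolute continuity necessary for Theorem 3: a Brownian motion and a delayed exact copy of it form a composable pair.

Correlated noise, instantaneous influence on a volatility, and exact differential constraints between processes in general produce singular laws. Theorem 4 says nothing about them, so it does not subsume the results on such equations cited in Section 1. I have also not treated infinitely many processes, nor the conjunctivity of $\perp_c$.

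## 5. PROOFS

I use the standard calculus of semimartingales (Jacod and Shiryaev 2003), including the following two facts.

**(L)** Let $\zeta_k\in[0,1]$ be adapted to a discrete filtration $(\mathcal G_k)$, both depending on $\Gamma$. Then $\sum_k\zeta_k\to0$ in probability iff $\sum_k\mathsf E[\zeta_k\mid\mathcal G_{k-1}]\to0$ in probability. This follows from Lenglart's inequalities (ibid., I.3.30).

**(G)** Let $R'\ll R$ have density process $D$, and let $M$ be an $R$-local martingale with bounded jumps. Then $\langle M,D\rangle$ exists, and $M-\int D_-^{-1}\,d\langle M,D\rangle$ is an $R'$-local martingale (ibid., III.3.11 and III.3.14).

### Proof of Theorem 1

Let $\mu,\mu'$ be laws of a finite sequence of random vectors, with successive kernels $\mu_n,\mu'_n$. Expectations refer to $\mu$. Let $u_n^2$ be a jointly measurable density of the absolutely continuous part of $\mu'_n$ relative to $\mu_n$, evaluated along the sequence, with $u_n\ge0$. Put
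$$h_n=h^2(\mu_n,\mu'_n),\qquad H=\sum_n h_n,\qquad \Lambda=\prod_n u_n .$$
Given the preceding terms, $u_n$ has mean $1-h_n$ and second moment at most $1$. Moreover, $\Lambda^2$ is the density of the absolutely continuous part of $\mu'$ relative to $\mu$. With $\varepsilon=h^2(\mu,\mu')=1-\mathsf E\Lambda$, we obtain
$$\mathsf E[\Lambda e^H]\le1.\tag{5.1}$$
Hence $\mathsf E[\Lambda H]\le\varepsilon$. Also $\mathsf E(1-\Lambda)^2\le2\varepsilon$. Splitting according to whether $\Lambda<1/2$ gives
$$\mu(H>\delta)\le8\varepsilon+2\varepsilon/\delta.\tag{5.2}$$
For (a), apply this to the segments of $U$, listed within each cell in the order $L$, $J$, remainder.

For (b), let $0<\delta<1$ and let $\Lambda_\delta$ be the product of those $u_n$ for which $h_1+\dots+h_n\le\delta$. The product of the corresponding $1-h_n$ is at least $1-\delta$, and $\Lambda_\delta$ divided by it has mean $1$. So $\mathsf E\Lambda_\delta\ge1-\delta$ and $\mathsf E(1-\Lambda_\delta)^2\le2\delta$. On $\{H\le\delta\}$ we have $\Lambda=\Lambda_\delta$. Thus $H\to0$ in probability implies $\Lambda\to1$ in probability, and therefore $\varepsilon\to0$. ∎

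### Proof of Theorem 2

(a) Apply weak union and decomposition to the approximating measures.

(b) The sum implicit in (3.2) is the same for all grids containing $T$. It therefore tends to $0$ iff each of its terms vanishes, which is Spohn's condition.

(c) If the blocks are independent, $P_\Gamma$ itself satisfies (3.1). Conversely, under an approximation witnessing $J_i\perp_sV\setminus J_i$, the segment $\xi_k^{J_i}$ is independent of all other segments up to cell $k$, given $\xi^{J_i}_{<k}$. Theorem 1(a) yields
$$p(J_i\mid J_1\cup\dots\cup J_{i-1};V)\approx p(J_i\mid\emptyset;J_i).$$
The kernels on the right generate the law of the segments under $\bigotimes_iP_{J_i}$. By Theorem 1(b), its distance from $P_\Gamma$ tends to $0$. But that distance is $\|P-\bigotimes_iP_{J_i}\|$ for every grid.

(d) Put $Q=\bigotimes_aP_a$. Adjoin spare paths for the processes in $K$, and give the enlarged space the measure $\tilde Q=Q\otimes Q_K$. Let $\xi'$ arise from $\xi$ by substituting the spare paths. Convergence in probability is the same under all measures equivalent to $\tilde Q$.

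Suppose $J\perp_sK$ and $J\perp_sL$. Then $p(J\mid V\setminus J;V)\approx\kappa\approx\lambda$, where $\kappa$ does not depend on $K$ and $\lambda$ does not depend on $L$. Hence $\kappa(\xi)=\kappa(\xi')\approx\lambda(\xi')$. By Fubini's theorem we can fix the spare paths, for each grid, so that this relation still holds in $P$-probability. Then $\lambda(\xi')$ depends on neither $K$ nor $L$. So $J\perp_sK\cup L$.

For the other assertion, let $z_k$ be the density of $P$ relative to $Q$ on the segments up to cell $k$, and put
$$Y_k=\log z_k(\xi')-\log z_k(\xi).$$
For $S\subseteq V\setminus K$, let $\mathcal G^S_k$ be generated by all entries of $\xi_{\le k}$ and $\xi'_{\le k}$ except $\xi^S_k$. I claim that $S\perp_sK$ iff
$$\sum_k(Y_k-c_k)^2\to0\text{ in probability, for some }\mathcal G_k^S\text{-measurable }c_k.\tag{5.3}$$

Let $\nu_k,\nu'_k$ be the kernel $p_k(S\mid V\setminus S;V)$ evaluated at $\xi$ and at $\xi'$. By the substitution and Fubini argument just used, $S\perp_sK$ iff $\nu\approx\nu'$. These kernels are the laws of $\xi_k^S$ given $\mathcal G^S_k$ under $z_m(\xi)\tilde Q$ and $z_m(\xi')\tilde Q$ respectively. Their log-ratio $\ell_k=\log(d\nu'_k/d\nu_k)$ differs from $Y_k$ by a $\mathcal G^S_k$-measurable term. Since $\int(1-e^{\ell_k/2})^2d\nu_k=2h^2(\nu_k,\nu'_k)$, fact (L) shows that $\nu\approx\nu'$ implies (5.3).

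Conversely, for every constant $c$,
$$h^2(\nu_k,\nu_k')\le\int\min\{1,(\ell_k-c)^2\}\,d(\nu_k+\nu'_k).$$
Indeed, $h^2\le1-(1-h^2)^2=\min_s\int(\sqrt{d\nu'_k}-s\sqrt{d\nu_k})^2$. For $c\le0$ take $s=e^{c/2}$, and for $c>0$ exchange the two measures. Applying (L) under both measures, we see that (5.3) implies $\nu\approx\nu'$. This proves the claim.

By (a) we may assume $J$ and $J'$ disjoint. Let $c_k,c'_k$ witness (5.3) for them, so that $\sum_k(c_k-c'_k)^2\to0$. Under $\tilde Q$, $c_k$ and $c'_k$ are independent given $\mathcal G_k=\mathcal G_k^{J\cup J'}$. Let $c''_k$ be a conditional median of $c'_k$ given $\mathcal G_k$. Whatever the value of $c_k$, we have $|c_k-c'_k|\ge|c_k-c''_k|$ with conditional probability at least $1/2$. Hence
$$\mathsf E[\min\{1,(c_k-c''_k)^2\}\mid\mathcal G_k]\le2\,\mathsf E[\min\{1,(c_k-c'_k)^2\}\mid\mathcal G_k].$$
By (L), the $c''_k$ witness (5.3) for $J\cup J'$. ∎

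### Proof of Theorem 3

Composability and Theorem 1(a) give, for disjoint $J,L\subseteq W$,
$$p(J\mid L;W)\approx p(J\mid\emptyset;W)\approx\bigotimes_{b\in J}p(b\mid\emptyset;W).\tag{5.4}$$
So (3.2) becomes
$$J\perp_sK\quad\text{iff}\quad p(J\mid\emptyset;V)\approx p(J\mid\emptyset;V\setminus K).\tag{5.5}$$

(a) One direction is Theorem 2(a). The other follows from (5.4), (5.5) and the subadditivity of $h^2$.

(b) Take $t=t'$ in the definition of $\perp_c$ and use weak union. The factors of $J$ after $t$ are then independent of $\mathcal F^K_t$ given $\mathcal F^{V\setminus K}_t$. So the two kernels in (5.5) agree on open cells. They agree on a point cell $\{s\}$ by martingale convergence as $t\uparrow s$. Finally, independent blocks are causally independent by weak union and decomposition.

(c) A $G$-network satisfies (3.1) for $J=\{b\}$ and $K=V\setminus\mathrm{pa}(b)$. Conversely, (5.4) and (5.5) give $p(b\mid L;V)\approx p(b\mid\emptyset;\mathrm{pa}(b))$ for all $L\not\ni b$. The kernels on the right generate a $G$-network, and Theorem 1(b) applies.

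(d) Let $\{t\}$ be cell $n$. Under a $G$-network $P'_\Gamma$, the segments up to cell $n$ form a Bayesian network, with arrows $(a,j)\to(b,k)$ for $j<k$ and $a\in\mathrm{pa}(b)$. In a Bayesian network, separation in the moral graph of the relevant ancestral set implies conditional independence (Lauritzen et al. 1990). Ancestors and moral edges of this network project to ancestors and to joined or equal vertices of $G$. Hence, under $P'_\Gamma$,
$$\xi^A_{\le n}\perp\xi^B_{\le n}\mid\xi^C_{\le n}.\tag{5.6}$$

Conditional independence survives limits in total variation (Lauritzen 2024). As the spaces vary here, I give the estimate. For any event $F$ and σ-algebra $\mathcal G$,
$$\mathsf E_\mu|\mu(F\mid\mathcal G)-\mu'(F\mid\mathcal G)|\le2\|\mu-\mu'\|,$$
because the left side equals $\int s\,(1_F-\mu'(F\mid\mathcal G))\,d(\mu-\mu')$ for a $\mathcal G$-measurable sign $s$. For $F\in\mathcal F^A_t$ we conclude that
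$$\mathsf E\,|P(F\mid\mathcal F_t^{B\cup C})-P(F\mid\mathcal F^C_t)|\le4\|P_\Gamma-P'_\Gamma\|\to0 .$$

(e) Under a $G$-network, $\xi^J_k\perp\xi^K_{<k}\mid\xi_{<k}^{\mathrm{pa}(J)\cup C}$. The argument for (5.6) gives $\xi_{<k}^{\mathrm{pa}(J)}\perp\xi^K_{<k}\mid\xi^C_{<k}$. By contraction, $\xi^J_k\perp\xi^K_{<k}\mid\xi^C_{<k}$. Theorem 1(a) now gives $p(J\mid\emptyset;C\cup K)\approx p(J\mid\emptyset;C)$. Apply (5.5) to the composable measure $P_{C\cup K}$. ∎

### Proof of Theorem 4(a)

From now on all grids contain $0$ and $1$. Since regularity passes to subsystems, it suffices by Theorem 1(b) to show that $p(b\mid L;V)\approx p(b\mid\emptyset;V)$ for $b\notin L$. The cell $\{0\}$ contributes nothing, because the initial states are independent. For the later cells I prove more. For every probability measure $R\ll Q$, with kernels $r_k$,
$$\sum_{k\text{ after }0}h^2\big(r_k(b\mid L;V),\,r_k(b\mid\emptyset;V)\big)\to0\quad\text{in }R\text{-probability}.\tag{5.7}$$

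Suppose first that $dR/dQ=\varphi((x^a)_{a\in V})$, where $x^a$ is the vector of indicators of a finite measurable partition of $\Omega^a$, and $\varphi$ is multilinear with positive coefficients. Put $x^a_k=\mathsf E_Q[x^a\mid\xi^a_{\le k}]$ and $\Delta_kx^a=x^a_k-x^a_{k-1}$. Relative to the $Q$-law of $\xi^b_k$ given the past, $r_k(b\mid L;V)$ has density
$$\frac{\varphi(x^b_k,\ x^L_k,\ x^{\rm rest}_{k-1})}{\varphi(x^b_{k-1},\ x^L_k,\ x^{\rm rest}_{k-1})}.$$
These densities are uniformly bounded. The log-ratio of the two kernels in (5.7) is a mixed second difference of $\log\varphi$, which is smooth on a compact product of simplices. It is therefore bounded by a constant times $|\Delta_kx^b|\sum_{a\in L}|\Delta_kx^a|$. By independence, the $Q$-expectation of the sum in (5.7) is at most a constant times
$$\sum_{k\text{ after }0}\mathsf E_Q|\Delta_kx^b|^2\sum_{a\in L}\mathsf E_Q|\Delta_kx^a|^2\ \le\ \max_{k\text{ after }0}\ \sum_{a\in L}\mathsf E_Q|\Delta_kx^a|^2 .$$
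This tends to $0$. For $t\mapsto\mathsf E_Q[x^a\mid\mathcal F^a_t]$ is a bounded right-continuous martingale without jumps at fixed times, and hence is continuous in $L^2$.

Any $R\ll Q$ is arbitrarily close in total variation to a measure of this special form. By (5.2), the Hellinger sums between corresponding kernels of the two measures are then small in $R$-probability, uniformly in $\Gamma$. The triangle inequality gives (5.7). ∎

### Proof of Theorem 4(b)

The plan is to express both properties by one martingale $N$. Local independence will say that $N$ is orthogonal to a certain subspace. Shieldability will say that certain discrete projections of $N$ tend to zero. These projections will be shown to converge to the projection onto that subspace.

*Step 1: preliminaries.* Complete all filtrations under $Q$, and write $\mathcal F_t=\mathcal F^V_t$. Call a bounded $Q$-martingale of $(\mathcal F^a_t)$ an *$a$-martingale*. Products of such martingales, one for each process, are $Q$-martingales of $(\mathcal F_t)$, and their terminal values are total in $L^2(Q)$. It follows that $(\mathcal F_t)$ is right-continuous with $\mathcal F_{t-}=\mathcal F_t$ for $t>0$. The same holds for every subsystem.

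Point cells after $0$ thus carry no new information. Let $k$ henceforth number the open cells $(t_{k-1},t_k)$ in $[0,1]$. A subscript $k$ on a process denotes its value at $t_k$, and $\Delta_k$ its increment from $t_{k-1}$ to $t_k$.

For an $a$-martingale $M$, the bracket $\langle M\rangle$ is continuous by quasi-left-continuity, and by independence it is the same in the joint filtration. So $M$ does not jump at predictable times of $(\mathcal F_t)$ either. By (G), its compensator under any measure absolutely continuous with respect to $Q$ is continuous.

If $M'$ belongs to a different process, then $[M,M']=0$. For the two are independent and have no fixed jump times, hence no common jumps, and $MM'$ is a martingale. Thus $[M,M']$ is a continuous local martingale of finite variation.

*Step 2: local independence as orthogonality.* Put $U=V\setminus K$ and
$$P^*=P_U\otimes Q_K,\qquad R=(P+P^*+Q)/3 .$$
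Then $P\ll P^*\ll Q$, and $R$ is equivalent to $Q$. Let $\beta,\beta^*,\gamma$ be the density processes of $P,P^*,Q$ relative to $R$. They sum to $3$, and $P$-almost surely all three paths are bounded away from $0$. Define the square-integrable $R$-martingale
$$N=\int\sqrt{\beta_-}\,\big(\beta^*_-\,d\beta-\beta_-\,d\beta^*\big).$$

For an $a$-martingale $M$, let $A,A^*,A^R$ be its compensators under $P,P^*,R$, and put $\tilde M=M-A^R$. Let $H_a\subseteq L^2(R)$ be the closed span of the bounded variables
$$\eta=g\,(\tilde M_{t\wedge\tau}-\tilde M_{s\wedge\tau}).\tag{5.8}$$
Here $M$ is an $a$-martingale, $s<t$, $g$ is bounded and $\mathcal F_s$-measurable, and $\tau$ is the time at which the variation of $A^R$ reaches some given level. The terminal value of a square-integrable martingale is orthogonal to $H_a$ iff its predictable bracket with every such $\tilde M$ vanishes.

Let $M$ be a $b$-martingale. Under $P^*$, the processes in $K$ are independent of those in $U$. So $A^*$ is also the compensator of $M$ under $P$ in the filtration $(\mathcal F^U_t)$. If $A$ is adapted to this filtration, then $M-A$ is a local martingale in it, as one sees by stopping when $|A|$ reaches $n$. By uniqueness of compensators, local independence therefore means that $A=A^*$ $P$-almost surely for every $M$.

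By (G), $P$-almost surely,
$$d\langle N,\tilde M\rangle=\beta_-^{3/2}\beta^*_-\,d(A-A^*).$$
Let $B$ be the variation process of $\langle N,\tilde M\rangle$. It does not charge $\{\beta_-=0\}$, and $\mathsf E_PB_1=\mathsf E_R\int\beta_-\,dB$. So $B$ vanishes $P$-almost surely iff it vanishes $R$-almost surely. Consequently,
$$b\text{ is locally independent of }K\quad\text{iff}\quad N_1\text{ is orthogonal to }H_b.\tag{5.9}$$

*Step 3: the spaces $H_a$ and $L^2(\mathcal F_0)$ together span $L^2(R)$.* This adapts the usual argument that martingale representation survives a change of measure. Let $N'$ be a square-integrable $R$-martingale orthogonal to all these spaces. Then $N'_0=0$, and $[N',M]=[N',\tilde M]$ is an $R$-local martingale for every $a$ and every $a$-martingale $M$.

Let $D$ be the density process of $R$ relative to $Q$. Then
$$Y=N'D-\int N'_-\,dD=\int D_-\,dN'+[N',D]$$
is a $Q$-local martingale, and so is
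$$[Y,M]=\int D\,d[N',M]=D\,[N',M]-\int[N',M]_-\,dD .$$

Let $\Phi=\prod_aM^a$, where each $M^a$ is an $a$-martingale. By Step 1, $\Phi-\Phi_0$ is a sum of stochastic integrals with respect to the $M^a$, with bounded integrands. So $[Y,\Phi]$ is a $Q$-local martingale. If $Y$ stopped at $\sigma$ is uniformly integrable, its product with the bounded martingale $\Phi$ is a martingale, whence $\mathsf E_Q[Y_\sigma\Phi_1]=0$.

Since $\Phi_1$ can be the indicator of any measurable rectangle, $Y_\sigma=0$. Thus $Y=0$. As $[Y]=\int D^2\,d[N']$ and $D\ge1/3$, we get $N'=0$.

*Step 4: convergence of the projections.* On $L^2(R)$ define
$$\pi_k=\mathsf E_R[\,\cdot\mid\xi_{<k},\xi^b_k]-\mathsf E_R[\,\cdot\mid\xi_{<k}],\qquad\Pi_\Gamma=\sum_k\pi_k ,$$
where $\xi_{<k}$ is the whole history up to $t_{k-1}$. The $\pi_k$ are mutually orthogonal projections, and they vanish on $L^2(\mathcal F_0)$. I claim that $\Pi_\Gamma$ converges strongly to the orthogonal projection onto $H_b$. By Step 3 it suffices to show, for $\eta$ as in (5.8), that $\Pi_\Gamma\eta\to\eta$ if $a=b$ and $\Pi_\Gamma\eta\to0$ otherwise.

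Let the grid contain $s$ and $t$, and let $\eta_k$ be the martingale increments of $\eta$. For cells between $s$ and $t$ put $w_k=g\,1_{\{\tau>t_{k-1}\}}\Delta_kM$, and put $w_k=0$ for the others. The $w_k$ are uniformly bounded functions of $(\xi_{<k},\xi^a_k)$.

The difference $w_k-\eta_k$ is $g$ times the increment of $A^R$ stopped at $\tau$, plus $g(M_{t_k}-M_\tau)$ in the cell containing $\tau$. The stopped compensator is continuous with bounded variation, and $M$ is bounded and right-continuous. Hence
$$\sum_k\mathsf E_R(\eta_k-w_k)^2\to0.\tag{5.10}$$

If $a=b$, then
$$\|\eta-\Pi_\Gamma\eta\|_2^2=\sum_k\big\|\eta_k-\mathsf E_R[\eta_k\mid\xi_{<k},\xi^b_k]\big\|_2^2\le\sum_k\|\eta_k-w_k\|_2^2\to0 .$$

If $a\ne b$, then $\pi_kw_k$ is the integral of $w_k$ against $r_k(a\mid b;V)-r_k(a\mid\emptyset;V)$. Its square is at most a constant times the squared Hellinger distance of these kernels. By (5.7) and (5.10), $\sum_k(\pi_k\eta)^2\to0$ in probability.

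This sum is part of the sum of squared increments of a bounded martingale, in the filtration that reveals $\xi^b_k$ first within each cell. By Burkholder's inequality it is bounded in $L^2$, uniformly in $\Gamma$. So its mean, which is $\|\Pi_\Gamma\eta\|_2^2$, tends to $0$. The claim is proved.

*Step 5: evaluation at $N$.* Put
$$n_k=\beta^*_{k-1}\Delta_k\beta-\beta_{k-1}\Delta_k\beta^*,\qquad N^\Gamma=\sum_k\sqrt{\beta_{k-1}}\;n_k .$$
These Riemann sums converge to $N_1$ in $L^2(R)$. By (5.9) and Step 4, local independence is equivalent to $\|\Pi_\Gamma N^\Gamma\|_2\to0$.

Let $q_k$ be the $Q$-law of $\xi^b_k$ given $\xi_{<k}$. Let $f_k,f^*_k,\rho_k$ be the densities, relative to $q_k$, of the corresponding laws under $P,P^*,R$. Then
$$f_kq_k=p_k(b\mid\emptyset;V),\qquad f^*_kq_k=p_k(b\mid\emptyset;U),\qquad3\rho_k=\beta_{k-1}f_k+\beta^*_{k-1}f^*_k+\gamma_{k-1}.$$
Bayes' formula gives $\pi_kn_k=\beta_{k-1}\beta^*_{k-1}(f_k-f^*_k)/\rho_k$. Therefore $\|\Pi_\Gamma N^\Gamma\|_2^2=\mathsf E_PS_\Gamma$, where
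$$S_\Gamma=\sum_k\mathsf E_R[(\pi_kn_k)^2\mid\xi_{<k}]=\sum_k(\beta_{k-1}\beta^*_{k-1})^2\int\frac{(f_k-f_k^*)^2}{\rho_k}\,dq_k .$$

The variables $S_\Gamma$ are dominated by a multiple of the sum of the discrete predictable brackets of the bounded martingales $\beta$ and $\beta^*$. They are thus bounded in $L^2(R)$, and so in $L^2(P)$. Hence $\mathsf E_PS_\Gamma\to0$ iff $S_\Gamma\to0$ in $P$-probability. Since $\beta,\beta^*,\gamma$ are $P$-almost surely bounded away from $0$, this holds iff
$$S'_\Gamma=\sum_k\int\frac{(f_k-f^*_k)^2}{f_k+f^*_k+1}\,dq_k\to0\quad\text{in }P\text{-probability}.$$

It remains to compare $S'_\Gamma$ with $\Sigma_\Gamma=\sum_kh^2(f_kq_k,f^*_kq_k)$. We have $S'_\Gamma\le4\Sigma_\Gamma$. For the converse, bound $(\sqrt{f_k}-\sqrt{f^*_k})^2$ by $3(f_k-f^*_k)^2/(f_k+f^*_k+1)$ where $f_k+f^*_k\ge1/2$, and by $|f_k-f^*_k|$ elsewhere. The Cauchy–Schwarz inequality yields
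$$2\Sigma_\Gamma\le3S'_\Gamma+\Big(\tfrac32\,S'_\Gamma\sum_kq_k(f_k<\tfrac12)\Big)^{1/2}.$$

Now $q_k(f_k<\frac12)\le24\,h^2(f_kq_k,q_k)$. Apply (5.1) to $P_\Gamma$ and $Q_\Gamma$, listing $b$ first in each cell. There $\Lambda=(dP/dQ)^{-1/2}$ is $P$-almost surely positive and does not depend on $\Gamma$. So $\sum_kh^2(f_kq_k,q_k)$ is bounded in $P$-probability, uniformly in $\Gamma$.

Thus $S'_\Gamma\to0$ iff $\Sigma_\Gamma\to0$. The two kernels in (5.5) agree on the cell $\{0\}$, so by part (a) and (5.5) the latter condition is $b\perp_sK$. ∎

### Proof of Theorem 5

By Theorem 3(a) we may take $J=\{b\}$. By Theorem 4(b), the compensator of each $b$-martingale is adapted to both $(\mathcal F_t^{V\setminus K})$ and $(\mathcal F_t^{V\setminus L})$. By (4.1), and by continuity at $t=1$, it is adapted to $(\mathcal F_t^{V\setminus(K\cup L)})$. Theorem 4(b) gives $b\perp_sK\cup L$.

Suppose now that (4.1) fails at some $t<1$. Put $S=V\setminus(K\cup L)$ and choose an event $F$ in the left side of (4.1) but not in $\mathcal F^S_t$. With a Brownian motion $W$ independent of the given processes, adjoin
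$$X^0_s=W_s+1_F\,(s-t)^+ .$$
The enlarged law is regular, with Wiener measure as the new reference factor. Every $0$-martingale has the form $M_0+\int\theta\,dX^0$, with $\theta$ predictable for the filtration of $X^0$. Its compensator is $1_F\int_t^{s\vee t}\theta_u\,du$. So the new process is locally independent of $K$ and of $L$.

If it were locally independent of $K\cup L$, then, taking for $M$ the process $X^0$ stopped at $\pm n$ and letting $n\to\infty$, we would find $F\in\mathcal F_s^{S\cup\{0\}}$ for all $s>t$. Right-continuity, which is preserved by completing under $P$, would give $F\in\mathcal F^S_t\vee\sigma(W_u:u\le t)$. Since $W$ is independent of the given processes, $F$ would lie in $\mathcal F^S_t$, contrary to its choice. Theorem 4(b) completes the proof. ∎
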